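# Limits of Near-Oracle Estimation in High-dimensional Partially Linear Models with an Unrestricted Covariate Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The rank Lasso of Yang, Zhao and Li (2026) estimates a $q$-sparse coefficient vector in a partially linear model at the near-oracle rate. It requires the $\ell_1$ norm of the vector times the squared first-step error to be small. We study how far such a requirement can be relaxed when the nuisance functions are Hölder of order $s\le1$ and the distribution of the nonparametric covariate $Z\in[0,1]^d$ is unknown and unrestricted. We assume sub-Gaussian linear covariates with nondegenerate conditional covariance, independent errors that satisfy a density condition but need have no moments, polynomial dimension, and $q\asymp n^\kappa$.

We prove a minimax lower bound. An exponential-time rank estimator attains it, up to an arbitrarily small power of $n$, whenever $\kappa\ge0.21$ or the bound is of oracle order. For bounded Hölder constants, the oracle exponent is attainable if and only if
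$$s\ge d\min\Big\{\frac1{4+2\kappa},\frac{1-\kappa}{3-\kappa}\Big\}.$$
Below this threshold, and for $\kappa\ge0.21$, clustered designs are polynomially harder than designs with a bounded density, although they supply more close pairs. For $\kappa<1/2$, we also show that the $\ell_1$ factor cannot be removed from the requirement.

**Keywords:** Clustered design, heavy-tailed error, minimax lower bound, pairwise differences, rank regression

## 1. Introduction

Sparse partially linear models can often be estimated as accurately as sparse linear models. Müller and van de Geer (2015) and Zhu (2017) established results of this kind for penalized least squares. Yu et al. (2019) gave a minimax lower bound for the linear part, which equals the linear-model bound and does not involve smoothness. Han et al. (2017) penalized the pairwise difference criterion of Honoré and Powell (2005). They obtained the oracle rate for Lipschitz baselines, and for some rougher baselines when the sparsity is large, assuming a bounded and smooth conditional density of the nonparametric covariate. For related scalar functionals, Robins et al. (2008, 2009) found the rate $n^{-1/2}\vee n^{-4s/(4s+d)}$, whose elbow is at $s=d/4$.

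We observe $n$ independent copies of $(x,Y,Z)$, where $x\in\mathbb R^p$, $Z\in[0,1]^d$ and
$$Y=x^{\mathrm T}\beta_0+g_0(Z)+\epsilon. \tag{1}$$
Write $m(z)=E(x\mid Z=z)$, with components $m_1,\dots,m_p$, and put $m_0=g_0+\beta_0^{\mathrm T}m$. Yang et al. (2026) apply the rank Lasso of Wang et al. (2020) to partial prediction residuals. They obtain the rate $\sqrt{q\log p/n}$ for a $q$-sparse $\beta_0$ while allowing heavy-tailed errors. Their Condition (C1) asks for estimates of $m_0,\dots,m_p$ with uniform error $r_n$ such that
$$(\|\beta_0\|_1\vee1)\,r_n=o(1),\qquad(\|\beta_0\|_1\vee1)\,r_n^2=o\big(\sqrt{\log p/n}\big). \tag{2}$$
They impose no separate condition on the distribution of $Z$. For Hölder functions, the usual first-step rate is about $n^{-s/(2s+d)}$, so (2) requires $s>d/2$.

Our first goal is to find what can replace (2) when the distribution of $Z$ is unrestricted. We work with $s\le1$ under the conditions of Section 2.1. Suppose that $\|\beta_0\|_1\le L$, that $Ln^{-s/d}$ is polynomially small, and that $q$ is polynomially smaller than $L\sqrt n$. We show that the oracle exponent is attainable exactly when
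$$L\,r_*^2=O(n^{-1/2}),\qquad r_*=\big\{n\max(1,\sqrt q/L)\big\}^{-s/d}. \tag{3}$$
Thus the product form and the $\ell_1$ factor in (2) are unavoidable, while $r_n$ can be replaced by a much smaller quantity. The estimator that achieves this needs no moments of the errors.

Our second goal is to understand the least favorable designs. Close pairs of observations cancel the baseline, so one might expect designs with the fewest close pairs, such as the uniform design, to be hardest. We show that this can fail by a power of $n$. In high dimensions, close pairs also reveal the directions in which $m$ is rough. Additional pairs from hidden clusters can dilute that information.

The use of heavy cells to hide informative light cells comes from closeness testing for discrete distributions (Batu et al., 2013; Chan et al., 2014; Diakonikolas and Kane, 2016). Here the heavy cells must obey (1) with the same $\beta_0$, so they also leak information, and the balance of the two effects determines the rate. Hidden sparse covariance perturbations appear in Berthet and Rigollet (2013) and Cai and Guo (2017). Mixtures over nuisance functions appear in Robins et al. (2009) and, with many hypotheses, in Liu and Neykov (2026).

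Section 2 states the lower bound. Section 3 gives the estimator, its rate and the resulting thresholds. Section 4 discusses what remains open, and the Appendix contains the proofs.

## 2. A Lower Bound for Partially Linear Models

### 2.1 Conditions and Notation

Fix $d\ge1$, $s\in(0,1]$, $\kappa\in(0,1)$, $\gamma\in[0,s/d)$ and $C_0\ge1$. Throughout,
$$q=\lceil n^\kappa\rceil,\qquad L=n^\gamma,\qquad n\le p\le n^{C_0}.$$
Let $\mathcal H(L)$ be the set of functions on $[0,1]^d$ with $|f(z)-f(z')|\le L\|z-z'\|_\infty^s$. Fix also $\sigma\ge4$, $0<\underline f\le1/5$ and $\overline f\ge1/2$. The class $\mathcal P$ consists of the laws satisfying (1) and the following conditions.

**(A1)** $m_1,\dots,m_p\in\mathcal H(1)$ and $g_0\in\mathcal H(2L)$.

**(A2)** $\|\beta_0\|_0\le q$ and $\|\beta_0\|_2\le n$.

**(A3)** $E\exp\{(w^{\mathrm T}x)^2/\sigma^2\}\le2$ for all unit vectors $w$, and $\mathrm{cov}(x\mid Z)\succeq I/2$ almost surely.

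**(A4)** The error $\epsilon$ is independent of $(x,Z)$. The difference of two independent errors has a density $f^*$ with $f^*\le\overline f$ on $\mathbb R$ and $f^*\ge\underline f$ on $[-1,1]$.

Condition (A3) is stronger than (C2)–(C3) of Yang et al. (2026). Like those conditions, it allows $\mathrm{cov}(x\mid Z)$ to depend on $Z$. Condition (A4) is a normalized version of their (C4) without the Lipschitz requirement. For suitable constants it admits Cauchy errors.

We use two subclasses of $\mathcal P$.

- In $\mathcal P_1$, we require $m_0\in\mathcal H(1)$ and $\|\beta_0\|_1\le L$. This is the parametrization behind (2), and it makes the condition on $g_0$ automatic.
- In $\mathcal P_{\mathrm{bd}}$, we require $Z$ to have a density bounded by a fixed constant. The density is otherwise unknown.

For $h>0$, define
$$A_h=\min(\sqrt q\,h^s,1),\qquad B_h=Lh^s,\qquad\rho_h=\sqrt{\frac q{n^2h^d}}.$$
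Up to logarithms, pairs at distance $h$ incur a bias of order at most $A_hB_h$. Under a uniform design their stochastic error is of order $\rho_h$. Our rate is
$$\Psi_n=\sqrt{q/n}\ \vee\max_{0<h\le n^{-1/d}}\min\big\{A_hB_h,\ \rho_h,\ (B_h\rho_h)^{2/3}\big\}. \tag{4}$$
When $L=1$, Section A.3 shows that
$$\Psi_n=\sqrt{q/n}\ \vee\ \min\Big\{\sqrt q\,(n^2\sqrt q)^{-2s/(4s+d)},\ (q/n^2)^{s/(s+d)}\Big\}. \tag{5}$$

### 2.2 The Lower Bound

**Theorem 1** *In the setting of Section 2.1,*
$$\inf_{\widehat\beta}\ \sup_{\mathcal P}\ \mathrm{pr}\Big\{\|\widehat\beta-\beta_0\|_2\ge\frac{\Psi_n}{4\log^2n}\Big\}\to1.$$
*The same holds over $\mathcal P_1$ with $\Psi_n$ replaced by $\Psi_n\wedge(L/\sqrt q)$. Both statements remain true if $Z$ must have a density and $(x,Y)$ must be Gaussian given $Z$.*

**Remark 2** The third entry in (4) comes from the following trade-off. About $N=n^2h^d$ close pairs carry a covariance spike of size $A^2$ in the direction that confounds $\beta_0$. We mix in $N'$ decoy pairs that carry no spike. When $A\ge B$, the proof bounds the information about that direction by a multiple of
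$$N'A^2B^2+N^2A^4/N'.$$
The best choice of $N'$ gives $NA^3B$. This is at most $q$ precisely when $AB\le(B\rho_h)^{2/3}$. For $q=L=1$ the third entry is inactive, and (4) reduces to the rate of Robins et al. (2008, 2009).

## 3. Robust Estimation from Close Pairs

### 3.1 A Data-Splitting Rank Procedure

At coarse resolutions there are many pairs, but the rank score is biased. We use the covariates to list the possible values of this bias, and compute one estimate for each. Pairs at the next resolution then choose among only these estimates.

The inputs are a target accuracy $t$ and a fixed integer $J$. Put $\bar t=n^{2/J}t$. Let $\mathcal W$ be the convex hull of the $2q$-sparse unit vectors, and define the norm $\|c\|_*=\max_{w\in\mathcal W}w^{\mathrm T}c$.

**Step 1: blocks.** Define three quantities:

- $h_*$ is the largest $h\le n^{-1/d}$ with $A_hB_h\le t$;
- $h_0$ is the smallest dyadic side length with $h_0^{-d}\le n/\{12(J+1)\}$;
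- $\chi\in\{1,2,4,\dots\}$ is the smallest value with $\chi^J\ge n^{-1/d}/h_*$.

For $0\le j\le J$, level $j$ is the partition of $[0,1]^d$ into dyadic cubes of side $h_j=h_0\chi^{-j}$.

Within each level-0 cube, group the observations in index order into blocks of size $6(J+1)$, and discard the remainder. The number $n_0$ of blocks is at least $n/\{12(J+1)\}$. In block $i$, reserve one pair and one quadruple for each level $j$, all disjoint.

Let $I_{ij}$ indicate that the two members of the pair lie in the same level-$j$ cube. Let $D_{ij}$ and $V_{ij}$ be their differences in $x$ and in $Y$. Let $I'_{ij}$ indicate the same event for the first two members of the quadruple.

**Step 2: possible biases.** Let $j_*$ be the largest $j\le J$ with $\sum_iI'_{ij}\ge q/(t^2\log n)$, or zero if there is none. For $l>j_*$, write $x_{il}^{(1)},\dots,x_{il}^{(4)}$ for the covariates of the quadruple, and put
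$$\widehat G_l=\sum_iI'_{il}\,(x_{il}^{(1)}-x_{il}^{(3)})(x_{il}^{(2)}-x_{il}^{(4)})^{\mathrm T}.$$
With $N_l=n_0(h_l/h_0)^d$ and $b_l=8\overline fB_{h_{l-1}}/\sqrt{N_l}$, define
$$\mathcal K_l=\Big\{c:\ w^{\mathrm T}c\le b_l\sqrt{(w^{\mathrm T}\widehat G_lw)_+}+\bar t\ \text{ for all }w\in\mathcal W\Big\}.$$
Let $\mathcal N_l$ be a maximal subset of $\mathcal K_l$ whose points are more than $6\bar t$ apart in $\|\cdot\|_*$.

**Step 3: selection.** Let $\mathcal L_{j_*-1}$ be a Euclidean $t$-net of the set in (A2), of minimal size and contained in that set. For $j=j_*,\dots,J$, define
$$Q_j(\beta;c)=\sum_iI_{ij}\big\{|V_{ij}-D_{ij}^{\mathrm T}\beta|+c^{\mathrm T}\beta\big\}.$$
Form $\mathcal L_j$ by taking one minimizer of $Q_j(\cdot\,;c)$ over $\mathcal L_{j-1}$ for each $c\in\mathcal N_{j+1}+\dots+\mathcal N_J$. For $j=J$ this sum is $\{0\}$, so $\mathcal L_J$ has a single element. That element is the estimator $\widehat\beta$.

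### 3.2 Rates of Convergence

**Lemma 3** *Let $\sqrt{q/n}\le t\le n^{-c}$ for a constant $c>0$. Consider either the class $\mathcal P$ with $\vartheta=t\vee n^{-2s/d}$, or the class $\mathcal P_{\mathrm{bd}}$ with $\vartheta=L^2n^{-2s/d}$. Suppose that*
$$\min\big\{A_hB_h,\ \rho_h,\ (\vartheta B_h^2\rho_h^2)^{1/4}\big\}\le t\qquad\text{for all }0<h\le n^{-1/d}. \tag{6}$$
*Then, for every sufficiently large fixed $J$, we have $\|\widehat\beta-\beta_0\|_2\le n^{3/J}t$ with probability tending to one, uniformly over the class.*

We say that the exponent of a sequence $t_n$ is *attainable* over a class if, for every $\eta>0$, some estimator has $\ell_2$ error at most $n^\eta t_n$ with probability tending to one uniformly over that class.

**Theorem 4** *In the setting of Section 2.1, the exponent of $\Psi_n\vee(\Psi_n^3n^{-2s/d})^{1/4}$ is attainable over $\mathcal P$. The exponent of $\Psi_n$ is attainable, and is therefore the minimax exponent, in each of the following cases:*

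*(i) $\kappa\ge0.21$;*

*(ii) $\gamma\ge\kappa/2$;*

*(iii) $\Psi_n=O(\sqrt{q/n})$.*

Case (iii) lets us locate the boundary of the oracle regime even when $\kappa$ is small.

**Corollary 5** *In the setting of Section 2.1, the following hold.*

*(i) If $L=1$, the exponent of $\sqrt{q/n}$ is attainable over $\mathcal P$ if and only if*
$$s\ge s^*(\kappa)=d\min\Big\{\frac1{4+2\kappa},\frac{1-\kappa}{3-\kappa}\Big\}.$$

*(ii) If $\kappa<1/2+\gamma$, the exponent of $\sqrt{q/n}$ is attainable over $\mathcal P_1$ if and only if (3) holds. The same is true over $\mathcal P$.*

The last result shows that the unbounded densities used for Theorem 1 are essential.

**Theorem 6** *In the setting of Section 2.1, let $L=1$, $\kappa\ge0.21$ and $s<s^*(\kappa)$. There are a constant $c>0$ and an estimator whose $\ell_2$ error is at most $n^{-c}\Psi_n$ with probability tending to one, uniformly over $\mathcal P_{\mathrm{bd}}$.*

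For example, take $d=L=1$ and $q\asymp\sqrt n$. Over all distributions of $Z$, the oracle exponent is attainable exactly when $s\ge1/5$. For every smaller $s$, an upper bound on the density of $Z$ improves the minimax rate by a power of $n$.

## 4. Discussion

For $s\le1$ and under the conditions of Corollary 5(ii), condition (3) marks the limit, at the level of exponents, of any relaxation of the product condition in (2). Heavy tails of the kind allowed by (A4) do not move this limit, since the lower bound uses Gaussian errors and the upper bound uses no error moments.

The results have several limitations.

- The bounds need not match when $\kappa<0.21$, $\gamma<\kappa/2$ and the oracle exponent is unattainable.
- We do not determine logarithmic factors or the exact rate over $\mathcal P_{\mathrm{bd}}$.
- The estimator takes exponential time and uses $s$, $q$, $L$ and $\overline f$. It lacks the computational and tuning advantages of the rank Lasso.
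- The lower bound lets $\mathrm{cov}(x\mid Z)$ vary with $Z$, although only by $o(1)$ in operator norm. We do not claim it for constant conditional covariance.

## Appendix A. Technical Details

Constants may depend on the fixed parameters of Section 2.1 and on $J$, and $n$ is taken sufficiently large. We write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ for $a\le C(\log n)^Cb$.

### A.1 Proof of Theorem 1

Put $\ell=\log n$. Let $\Delta=\Psi_n$ for $\mathcal P$, and $\Delta=\Psi_n\wedge(L/\sqrt q)$ for $\mathcal P_1$.

The sparse Varshamov–Gilbert lemma (Massart, 2007, Lemma 4.10) gives a set $\mathcal V$ of unit vectors with pairwise distances at least $1/2$ and $\log|\mathcal V|\gtrsim q$. Each $v\in\mathcal V$ has $q-1$ equal nonzero entries and $v_p=0$.

We use Fano's inequality in the following form. If laws indexed by $\mathcal V$ all have Kullback–Leibler divergence at most $K$ from a common law, then a uniformly drawn index can be recovered with probability at most $(K+\log2)/\log|\mathcal V|$.

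If $\Delta\le\sqrt{q/n}$, take independent standard Gaussian $x$ and $\epsilon$, an independent uniform $Z$, $g_0=0$ and $\beta_0=\Delta v/\ell^2$. The divergence from the law with $\beta_0=0$ is at most $q/\ell^4$, and the claim follows.

Otherwise, choose $h\le n^{-1/d}$ at which the minimum in (4) is at least $\Delta$, and set
$$A=\frac{\Delta}{B_h\ell},\qquad B=\frac{B_h}{\ell},\qquad a=\frac{2B}L.$$
Then
$$A\le A_h/\ell,\qquad AB=\Delta/\ell^2,\qquad A^2B(A\vee B)\le\rho_h^2/\ell^4. \tag{7}$$

**The design.** Partition $[0,1]^d$ into $M=\lceil2/h\rceil^d$ congruent cubes. Call the concentric cubes of half the side length *sites*. Distinct sites are at least $h/6$ apart. We have $2n\le M\le n^C$, where the upper bound follows from $Lh^s\ge\Delta>n^{-1/2}$. Put
$$\mu=2n/M\le1,\qquad\theta=q/(M\Delta^2)\le1/2.$$

Independently, declare each site a *decoy* with probability $\theta$, and *ordinary* otherwise. Give decoys weight $1$ and ordinary sites weight $\mu$. The variable $Z$ selects a site with probability proportional to its weight and is uniform within that site. Each site also receives an independent standard Gaussian value $\xi$.

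**The regression.** For $v\in\mathcal V$, define
$$u=Av-ae_p,\qquad u_0=-ae_p,\qquad\lambda=(u^{\mathrm T},B)^{\mathrm T},\qquad\lambda_0=(u_0^{\mathrm T},B)^{\mathrm T},$$
$$\beta_v=-\frac{Bu}{1-A^2-a^2},\qquad\tau^2=1-\frac{B^2}{1-A^2-a^2}.$$
On an ordinary site, let $(x,Y)\sim N(\xi\lambda,I-\lambda\lambda^{\mathrm T})$. The regression of $Y$ on $x$ there has slope $\beta_v$ and an independent $N(0,\tau^2)$ error. On a decoy, let
$$(x,Y)=\xi\lambda_0+(\widetilde x,\ \widetilde x^{\mathrm T}\beta_v+\epsilon),$$
where $\widetilde x\sim N(0,I-u_0u_0^{\mathrm T})$ and $\epsilon\sim N(0,\tau^2)$ are independent. Thus (1) holds with the same slope and error law on every site, and $|g_0|\le2B|\xi|$.

Finally, replace $Y$ by $Y+(L/2)x_p$. This known bijection of the data leaves $g_0$ unchanged. It gives $m_0=0$ and $\beta_0=\beta_v+(L/2)e_p$. We compute divergences before this transformation.

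With prior probability tending to one, all sites have $|\xi|\le C\sqrt\ell$. On this event,
$$|m_k|=o(h^s),\qquad|g_0|=o(Lh^s),\qquad\|m\|_2\le1$$
on the sites. The functions are constant on each site, so they satisfy the required Hölder bounds on the support of $Z$. We extend them by multiplying their value on each site by a common cutoff shape, with Lipschitz constant $O(1/h)$, that vanishes on the boundary of the surrounding cube. This gives (A1) and preserves $m_0=0$.

All conditional covariances of $x$ lie between $I/2$ and $I$, and $\tau^2\in[1/2,1]$. Hence (A3) and (A4) hold, and (A2) is immediate. If $\Delta\le L/\sqrt q$, then
$$\|\beta_0\|_1\le L/2+2\sqrt q\,AB+2aB\le L.$$
The law therefore belongs to the required class with prior probability tending to one. Distinct $v$ give coefficient vectors at least $\Delta/(2\ell^2)$ apart.

**Poisson sampling.** Let each site produce an independent Poisson number of observations, with mean equal to its weight. The total mean is at least $2n$, so at least $n$ observations are available with probability tending to one. Given the parameters and the total count, a random subsample of size $n$ is an independent sample from the constructed law. It therefore suffices to show that $v$ can be recovered only with vanishing probability in this Poisson experiment.

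The probabilities that a site has count $k$ and is ordinary or a decoy are, respectively,
$$\alpha_k=(1-\theta)e^{-\mu}\mu^k/k!,\qquad\delta_k=\theta e^{-1}/k!.$$
Condition on all counts. Their law does not depend on $v$, and positions within sites carry no information. The sites remain independent. A site with count $k$ has data law
$$\frac{\alpha_kP^{\mathrm o}_k+\delta_kP^{\mathrm d}_k}{\alpha_k+\delta_k},$$
where $P^{\mathrm o}_k$ and $P^{\mathrm d}_k$ are the ordinary and decoy laws with $\xi$ integrated out.

**The divergence.** Write $H_k=\mathbf 1\mathbf 1^{\mathrm T}-I_k$, and use the reference law
$$P^0_k=N(0,\ I+H_k\otimes\lambda_0\lambda_0^{\mathrm T}).$$
It does not depend on $v$, and its covariance is at least $I/2$.

The covariance of $P_k^{\mathrm o}$ differs from the reference covariance by $H_k\otimes(\lambda\lambda^{\mathrm T}-\lambda_0\lambda_0^{\mathrm T})$. Since $a\le2B$, this matrix has Frobenius norm at most $C\sqrt{k(k-1)}\,A(A\vee B)$.

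The reference law has the same form as the decoy law, with slope $-Bu_0/(1-a^2)$ and error variance $1-B^2/(1-a^2)$. These differ from $\beta_v$ and $\tau^2$ by $O(AB)$. Thus the covariance of $P_k^{\mathrm d}$ differs from the reference covariance by at most $C\sqrt k\,AB$ in Frobenius norm.

For symmetric $F$ with $\|F\|_{\mathrm F}\le1/2$,
$$\chi^2\{N(0,I+F),N(0,I)\}=\det(I-F^2)^{-1/2}-1\le\|F\|_{\mathrm F}^2.$$
Since $A,B\le1/\ell$, this applies after whitening whenever $k\le\ell$. It yields
$$\chi^2(P_k^{\mathrm o},P_k^0)\lesssim k(k-1)A^2(A\vee B)^2,\qquad\chi^2(P_k^{\mathrm d},P_k^0)\lesssim kA^2B^2.$$
The probability that some count exceeds $\ell$ is at most $M/\lfloor\ell\rfloor!=o(1)$.

The chi-squared divergence of a two-component mixture is at most twice the sum of the component divergences, each multiplied by its squared mixture weight. Let $K$ be the sum of the resulting bounds over sites with count at most $\ell$. It depends only on the counts. When no count exceeds $\ell$, it bounds the conditional Kullback–Leibler divergence from the product reference law, for every $v$. Moreover,
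$$
\begin{aligned}
EK&\lesssim M\sum_k\Big\{\delta_k\,kA^2B^2+\frac{\alpha_k^2}{\delta_k}\,k(k-1)A^2(A\vee B)^2\Big\}\\
&\lesssim M\theta A^2B^2+\frac{(M\mu^2)^2A^2(A\vee B)^2}{M\theta}\\
&=\frac q{\ell^4}+\frac{\ell^4}q\big\{M\mu^2A^2B(A\vee B)\big\}^2\ \le\ \frac{5q}{\ell^4}.
\end{aligned}
$$
The last step uses (7) and $M\mu^2\le2n^2h^d=2q/\rho_h^2$.

Hence $K\le q/\ell$ with probability tending to one. Fano's inequality, applied conditionally on the counts, shows that the recovery probability tends to zero. An estimator with error below $\Delta/(4\ell^2)$ would recover $v$, which proves the theorem. ∎

### A.2 Proof of Lemma 3

**The scales.** By (6), continuity and $\rho_{n^{-1/d}}\le t$,
$$\rho_h\le t\quad\text{or}\quad\vartheta B_h^2\rho_h^2\le t^4\qquad\text{for every }h\in[h_*,n^{-1/d}]. \tag{8}$$

We claim that $n^2h_*^d\ge q\vee t^{-2}$. This is clear if $\rho_{h_*}\le t$. Otherwise $h_*<n^{-1/d}$ and $t=A_{h_*}B_{h_*}$. For either choice of $\vartheta$, we then have
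$$t^4\le\vartheta B_{h_*}^2,\qquad t^2\le q\vartheta B_{h_*}^2.$$
Together with (8), these give $\rho_{h_*}^2\le1\wedge qt^2$, which is the claim.

It follows that
$$\chi\le2n^{1/J},\qquad h_J\asymp h_*,\qquad N_j\asymp n^2h_j^d\gtrsim q\vee t^{-2}, \tag{9}$$
where $N_j=n_0(h_j/h_0)^d$ for $0\le j\le J$. Every $h_j$ is within a constant factor of a point of $[h_*,n^{-1/d}]$. We take $J$ large enough that $\bar t\le n^{-c/2}$.

**Conditioning.** Condition on the level-0 cube of every observation. The observations are then independent. Those in block $i$ have law $P_i$, the original law conditioned on that block's cube. Define
$$T_j=\sum_i\sum_{S\text{ of level }j}P_i(S)^2.$$
This is the mean of both $\sum_iI_{ij}$ and $\sum_iI'_{ij}$. It is nonincreasing in $j$, and $T_0=n_0$. By Cauchy–Schwarz, each inner sum is at least $(h_j/h_0)^d$, so $T_j\ge N_j$.

With probability at least $1-1/n$, every occupied level-0 cube has probability at least $n^{-3}$. We work on this event. Conditioning further on $I_{ij}=1$ or $I'_{ij}=1$ then changes the law of each observation by a density factor of at most $n^C$. By (A3) and Jensen's inequality, under all these conditional laws,
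$$\|w^{\mathrm T}x\|_{\psi_2}\lesssim\sqrt{\log n}\,\|w\|_2, \tag{10}$$
where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

In $\mathcal P_{\mathrm{bd}}$, a block in the cube $S_0$ contributes at most $Ch_j^d/\mathrm{pr}(Z\in S_0)$ to $T_j$. Averaging over the cube labels gives $ET_j\lesssim n(h_j/h_0)^d$. In that class we may therefore also assume that $T_j\le N_j\log n$ for all $j$.

We use Bernstein's inequality in the following form. Let $(I_i,X_i)$ be independent pairs, where the $I_i$ are indicators with total mean $T$. Suppose that, given $I_i=1$, the variable $X_i$ has sub-exponential norm at most $K$. Then, with probability at least $1-2e^{-y}$,
$$\Big|\sum_i(I_iX_i-EI_iX_i)\Big|\le CK(\sqrt{Ty}+y). \tag{11}$$

By (9) and Chebyshev's inequality, both counts at each level lie in $[T_j/2,2T_j]$ with probability tending to one. Then
$$T_{j_*}\gtrsim\frac q{t^2\log n},\qquad N_l\le T_l\le\frac{2q}{t^2\log n}\quad(l>j_*). \tag{12}$$
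For $l>j_*$, this excludes the first alternative in (8) at scales comparable to $h_l$. Consequently,
$$b_l^2\lesssim\frac{\chi^2B_{h_l}^2\rho_{h_l}^2}q\lesssim\frac{\chi^2t^4}{q\vartheta}\qquad(l>j_*). \tag{13}$$

**The bias of the rank score.** Let $e$ be the difference of two independent errors, and put $\varphi(y)=E(|e+y|-|e|)$. Then $\varphi'$ is odd, $|\varphi'|\le1$, and $\varphi''=2f^*$ almost everywhere.

Let $\overline E_j$ denote expectation for the following random pair. Choose a block $i$ and a level-$j$ cube $S$ with probability $P_i(S)^2/T_j$, and draw two independent observations conditioned on $S$. Write $D=x-x'$ and $U=g_0(Z)-g_0(Z')$, and define
$$c_j=\overline E_j\{D\varphi'(U)\}.$$

Put $H_S(z)=E[\varphi'\{g_0(z)-g_0(Z')\}\mid Z'\in S]$. Since $\varphi'$ is odd, $E\{H_S(Z)\mid Z\in S\}=0$ and
$$c_j=\frac2{T_j}\sum_i\sum_SP_i(S)^2\,E\{m(Z)H_S(Z)\mid Z\in S\}.$$
The oscillation of $H_S$ on a cube of side $h$ is at most $4\overline fB_h$.

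Let $E_l$ denote conditional expectation given the level-$l$ cube. On $S$, we have
$$H_S=\sum_{l=j+1}^J(E_lH_S-E_{l-1}H_S)+(H_S-E_JH_S).$$
This gives a corresponding decomposition $c_j=\sum_{l=j+1}^Jc_{jl}+c_j'$.

For a $2q$-sparse unit vector $w$, (10) gives $|w^{\mathrm T}c'_j|\lessapprox B_{h_J}$. In the remainder term we may also replace $m$ by $m-E_Jm$, which gives $|w^{\mathrm T}c'_j|\lesssim\sqrt q\,h_J^sB_{h_J}$. Thus
$$\|c_j'\|_*\lessapprox A_{h_J}B_{h_J}\lesssim t. \tag{14}$$

Let $\overline m_i$ be the mean of $x$ under $P_i$, and let $m_{S'}=E(x\mid Z\in S')$. By independence within each quadruple,
$$G_l:=E\widehat G_l=\sum_i\sum_{S'\text{ of level }l}P_i(S')^2(m_{S'}-\overline m_i)(m_{S'}-\overline m_i)^{\mathrm T}.$$
This matrix is positive semidefinite, and its diagonal entries are at most $T_lh_0^{2s}$.

In $c_{jl}$ we may replace $m$ by $E_lm-\overline m_i$. Each level-$j$ cube contains $(h_j/h_l)^d$ level-$l$ cubes. For every $w$, Cauchy–Schwarz and $T_j\ge N_j$ therefore give
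$$
\begin{aligned}
|w^{\mathrm T}c_{jl}|&\le\frac{8\overline fB_{h_{l-1}}}{T_j}\sum_i\sum_S\sum_{S'\subset S}P_i(S)P_i(S')\,|w^{\mathrm T}(m_{S'}-\overline m_i)|\\
&\le\frac{8\overline fB_{h_{l-1}}}{T_j}\sqrt{T_j(h_j/h_l)^d}\,\sqrt{w^{\mathrm T}G_lw}\ \le\ b_l\sqrt{w^{\mathrm T}G_lw}.
\end{aligned}\tag{15}
$$

**The lists approximate the bias.** Apply (11) to $w^{\mathrm T}\widehat G_lw'$, where $w$ and $w'$ range over $1/4$-nets of the unit spheres on all supports of size $2q$. There are at most $\exp(Cq\log p)$ such pairs. By (10) and $T_l\gtrsim q$, with probability tending to one,
$$\sup_{w,w'\in\mathcal W}|w^{\mathrm T}(\widehat G_l-G_l)w'|\lessapprox\sqrt{qT_l}.$$
Here bilinearity extends the bound from the nets to the spheres, and then to their convex hull.

Let $l>j_*$. In $\mathcal P$, (12), (13) and $\vartheta\ge t$ give $b_l^2\sqrt{qT_l}\lesssim\chi^2t^2$. In $\mathcal P_{\mathrm{bd}}$, we have $b_l\sqrt{N_l}\lesssim\sqrt\vartheta$, so
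$$b_l^2\sqrt{qT_l}\lessapprox(b_l\sqrt q)(b_l\sqrt{N_l})\lesssim\chi t^2.$$
Since $\chi\le2n^{1/J}$ and $\bar t=n^{2/J}t$, in both cases
$$b_l^2\sup_{w\in\mathcal W}|w^{\mathrm T}(\widehat G_l-G_l)w|\le\bar t^{\,2}. \tag{16}$$

By (15) and (16), $c_{jl}\in\mathcal K_l$ whenever $j_*\le j<l$. Maximality of $\mathcal N_l$ and (14) show that, for each $j\ge j_*$, there is a vector
$$\widetilde c_j\in\mathcal N_{j+1}+\dots+\mathcal N_J\quad\text{with}\quad\|\widetilde c_j-c_j\|_*\lesssim\bar t. \tag{17}$$

**The lists are short.** For $c\in\mathcal K_l$, (16) and the minimax theorem for bilinear functions on compact convex sets give
$$\min_{\|y\|_2\le1}\|c-b_lG_l^{1/2}y\|_*=\max_{w\in\mathcal W}\big\{w^{\mathrm T}c-b_l\|G_l^{1/2}w\|_2\big\}\le2\bar t.$$
Thus $|\mathcal N_l|$ is at most the number of $\|\cdot\|_*$-balls of radius $\bar t$ needed to cover the ellipsoid $\{b_lG_l^{1/2}y:\|y\|_2\le1\}$.

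Let $\zeta$ be a standard Gaussian vector. The dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3) states that, for any seminorm $\|\cdot\|$, the Euclidean unit ball can be covered by $\exp\{C(E\|\zeta\|/r)^2\}$ seminorm balls of radius $r$. In our case,
$$E\|G_l^{1/2}\zeta\|_*\le\sqrt{2q}\,E\|G_l^{1/2}\zeta\|_\infty\lesssim\sqrt{qT_lh_0^{2s}\log p}.$$
Using (13) and $h_0^{2s}\lesssim\vartheta$, we obtain
$$\log|\mathcal N_l|\lessapprox\chi^2T_lt^4/\bar t^{\,2}\lesssim T_lt^2.$$

The initial list satisfies $\log|\mathcal L_{j_*-1}|\lesssim q\log n$. For $j>j_*$, we have $|\mathcal L_{j-1}|\le\prod_{l\ge j}|\mathcal N_l|$. By (9), (12) and the monotonicity of $T_l$,
$$\log|\mathcal L_{j-1}|+\log n\lessapprox T_jt^2\qquad(j_*\le j\le J). \tag{18}$$

**Selection.** The expectation of $Q_j(\beta_0+\delta;c_j)-Q_j(\beta_0;c_j)$ is $T_jR_j(\delta)$, where
$$R_j(\delta)=\overline E_j\big\{\varphi(U-D^{\mathrm T}\delta)-\varphi(U)+\varphi'(U)D^{\mathrm T}\delta\big\}.$$
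By (A4) and (10), $R_j(\delta)\lessapprox\|\delta\|_2^2$.

For a lower bound, note that $|U|\le2Lh_0^s\le1/2$. The integrand is therefore at least $\underline f(D^{\mathrm T}\delta)^2$ when $|D^{\mathrm T}\delta|\le1/2$, and it is always nonnegative. By (A3), $\overline E_j(D^{\mathrm T}\delta)^2\ge\|\delta\|_2^2$. For $\|\delta\|_2\le\log^{-2}n$, (10) then gives
$$R_j(\delta)\ge\underline f\big\{\|\delta\|_2^2-4\overline E_j(D^{\mathrm T}\delta)^4\big\}\ge\underline f\|\delta\|_2^2/2.$$
Since $R_j$ is convex and vanishes at zero, it follows that
$$\|\delta\|_2^2\wedge\|\delta\|_2\ \lessapprox\ R_j(\delta)\ \lessapprox\ \|\delta\|_2^2\qquad\text{for all }\delta. \tag{19}$$

Now condition also on the quadruples and on the pairs of earlier levels. This fixes $\mathcal L_{j-1}$ and leaves the law of the level-$j$ pairs unchanged. Each summand of the loss difference is bounded in absolute value by $I_{ij}(|D_{ij}^{\mathrm T}\delta|+|c_j^{\mathrm T}\delta|)$, and $|c_j^{\mathrm T}\delta|\lessapprox\|\delta\|_2$.

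Apply (11) with a union bound over $\mathcal L_{j-1}$, using (10) and (18). Then replace $c_j$ by $\widetilde c_j$, using (17), the bound $\sum_iI_{ij}\le2T_j$, and the fact that each $\delta$ is $2q$-sparse. With probability tending to one, for all $\beta_0+\delta\in\mathcal L_{j-1}$,
$$\big|Q_j(\beta_0+\delta;\widetilde c_j)-Q_j(\beta_0;\widetilde c_j)-T_jR_j(\delta)\big|\lessapprox T_j\bar t\,\|\delta\|_2. \tag{20}$$

Suppose that $\mathcal L_{j-1}$ contains a point at distance $\lessapprox\bar t$ from $\beta_0$, as it does for $j=j_*$. Let $\beta_0+\widehat\delta\in\mathcal L_j$ be the minimizer associated with $\widetilde c_j$. Comparing the two points through (19) and (20) gives
$$\|\widehat\delta\|_2^2\wedge\|\widehat\delta\|_2\lessapprox\bar t^{\,2}+\bar t\,\|\widehat\delta\|_2.$$
As $\bar t\le n^{-c/2}$, this implies $\|\widehat\delta\|_2\lessapprox\bar t$. Induction over at most $J+1$ levels yields $\|\widehat\beta-\beta_0\|_2\lessapprox n^{2/J}t$, and the lemma follows. ∎

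### A.3 Proofs of (5) and Theorem 4

In comparisons of exponents we replace $q$ by $n^\kappa$. This changes $\Psi_n$ by a bounded factor and makes it an exact power of $n$.

**Formula (5).** Let $L=1$. If $s\ge d/4$, both sides equal $\sqrt{q/n}$. If $s<d/4$, then $A_hB_h$ increases in $h$ and $(B_h\rho_h)^{2/3}$ decreases. Equating the latter to $\sqrt q\,h^{2s}$ and to $h^s$ gives, respectively,
$$h=(n^2\sqrt q)^{-1/(4s+d)},\qquad h=(q/n^2)^{1/(s+d)}.$$
The value at which $A_hB_h$ crosses $(B_h\rho_h)^{2/3}$ is therefore the minimum in (5). At the crossing, $\rho_h^2=A_h^3B_h\ge A_h^2B_h^2$, so the second entry of (4) does not lower this value. If the crossing lies beyond $n^{-1/d}$, its value is below $\sqrt{q/n}$. This proves (5).

**The general bound.** Take $t=\Psi_n\vee(\Psi_n^3n^{-2s/d})^{1/4}$. Then $\vartheta=\Psi_n\vee n^{-2s/d}$ and $\vartheta\Psi_n^3=t^4$, so (4) implies (6). Also, $t$ is polynomially small because $\Psi_n\le\sqrt{q/n}\vee Ln^{-s/d}$. Lemma 3 gives the first assertion. In cases (i) and (iii), it remains only to check that $n^{-2s/d}\lesssim\Psi_n$.

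**Case (i).** Since $\Psi_n$ is nondecreasing in $L$, we may take $L=1$. Put $u=s/d$. If $u\ge1/4$, then $n^{-2u}\le\sqrt{q/n}$. If $u<1/4$, the second entry of the minimum in (5) exceeds $n^{-2u}$ by a power of $n$. The first entry does so whenever
$$\kappa>\frac{4u(1-4u)}{1+2u}.$$
The right side is at most $10-4\sqrt6<0.21$.

**Case (ii).** Here $A_h\lesssim B_h$, so $\min(A_hB_h,\rho_h)\lesssim(B_h\rho_h)^{2/3}$. Hence $\min(A_hB_h,\rho_h)\lesssim\Psi_n$ for all $h\le n^{-1/d}$, and (6) holds with $t=C\Psi_n$.

**Case (iii).** Suppose that $n^{-2s/d}>\sqrt{q/n}$. At $h=n^{-1/d}$, the first and third entries in (4) then strictly exceed $\sqrt{q/n}$. At a slightly smaller $h$, all three entries do. Thus $\Psi_n$ is a larger power of $n$ than $\sqrt{q/n}$, contrary to assumption. ∎

### A.4 Proof of Corollary 5

We keep the convention $q=n^\kappa$. By Theorems 1 and 4(iii), the oracle exponent is attainable over $\mathcal P$ exactly when $\Psi_n=\sqrt{q/n}$. The same holds over $\mathcal P_1$ if $\kappa<1/2+\gamma$, because $L/\sqrt q$ then exceeds $\sqrt{q/n}$ by a power of $n$.

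For (i), the two entries of the minimum in (5) are at most $\sqrt{q/n}$ exactly when $s\ge d/(4+2\kappa)$ and $s\ge d(1-\kappa)/(3-\kappa)$, respectively.

For (ii), define $\bar h$ by $L\bar h^{2s}=n^{-1/2}$. Then $q\bar h^{2s}<1$, so $A_hB_h>\sqrt{q/n}$ exactly when $h>\bar h$. If $\bar h\ge n^{-1/d}$, then $\Psi_n=\sqrt{q/n}$.

If instead $\bar h<n^{-1/d}$, then $\gamma<s/d$ forces $s<d/2$, so $B_h\rho_h$ is decreasing in $h$. In this case $\Psi_n=\sqrt{q/n}$ is equivalent to $B_{\bar h}^2\rho_{\bar h}^2\le(q/n)^{3/2}$, that is, to $\bar h^d\ge L/(n\sqrt q)$.

Combining the two cases gives the criterion $\bar h^d\ge n^{-1}\min(1,L/\sqrt q)$, which is (3). ∎

### A.5 Proof of Theorem 6

By (5), the inequality $s<s^*(\kappa)$ and the proof of Theorem 4(i), there is $c_1>0$ with
$$\Psi_n\ge n^{c_1}\big(\sqrt{q/n}\vee n^{-2s/d}\big).$$
Put $c_2=c_1/(4+d/s)$ and $t=n^{-c_2}\Psi_n$. We verify (6) with $\vartheta=n^{-2s/d}$.

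Suppose that $A_hB_h>t$, and let $h'=\min(n^{c_2/s}h,\ n^{-1/d})$. Either $h'=n^{-1/d}$ or $A_{h'}B_{h'}>\Psi_n$. In both cases, (4) gives $\rho_{h'}\le\Psi_n$ or $B_{h'}^2\rho_{h'}^2\le\Psi_n^3$. Since $B_{h'}^2\le\Psi_n$, the first inequality implies the second. Therefore
$$\vartheta B_h^2\rho_h^2\le n^{-c_1}\Psi_n\cdot n^{c_2d/s}\Psi_n^3=t^4.$$
Lemma 3, applied to $\mathcal P_{\mathrm{bd}}$ with $J$ large enough that $3/J\le c_2/2$, proves the theorem with $c=c_2/2$. ∎
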